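# Lex-Leader Symmetry Breaking Leaves the Pigeon Hole Problem Hard under Almost All Atom Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The pigeon hole problem is the standard evidence that symmetry breaking can turn exponential search into polynomial search. This work shows that the effect depends on a rare numbering of the atoms. We consider lex-leader constraints with the usual convention that *false* precedes *true*. For all but a vanishing fraction of the atom orders, every resolution refutation of the problem with $n$ holes has size $2^{\Omega(n)}$. This holds even if the refutation may use every clause over the problem atoms that follows from the constraints of all $(n+1)!\,n!$ symmetries together. The bound is optimal up to the constant in the exponent, because size $2^{O(n)}$ suffices without symmetry breaking.

Furthermore, we treat the chain encoding with auxiliary atoms that is used in answer set programming. For almost all orders and every set of at most $n^{4/3}$ symmetries, we prove a lower bound of $2^{n^{\Omega(1)}}$, which also holds for bounded-depth Frege systems. This covers every irredundant generating set. In contrast, if *true* precedes *false*, the transpositions of holes give refutations of polynomial size under every order.

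# 1 Introduction

Static symmetry breaking is a widely used preprocessing technique in Boolean satisfiability (Crawford et al., 1996; Aloul et al., 2003) and answer set programming (ASP; Drescher, 2010). One orders the atoms, chooses some symmetries, and requires each assignment to be lexicographically no larger than its images. The purpose is to spare the solver the exploration of equivalent parts of the search space.

The standard example is the *pigeon hole* problem. It requires resolution refutations of exponential size (Haken, 1985), although all pigeons and all holes are interchangeable. Drescher (2010, Section 6.2) ran his preprocessor SBASS on two encodings of it and observed exponential growth on one and polynomial growth on the other. He attributed the difference to the detected generators, which broke all symmetry in one case and only part of it in the other. This raises two questions. Does breaking all symmetry make the problem easy? Is there always a good generating set? Under almost all atom orders the answer to both is no, in the sense made precise below.

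**Symmetry Breaking and Proof Size**

Resolution with a rule for deriving symmetric images of clauses refutes the pigeon hole problem in polynomial size (Krishnamurthy, 1985; Urquhart, 1999). That rule involves no order on the atoms. For lex-leader constraints, the amount of pruning is known to depend on the generators (Katsirelos et al., 2009), and current tools select generators and orders that fit the structure of the group (Devriendt et al., 2016).

Known hardness results mostly concern the cost of constructing or checking the constraints (Crawford et al., 1996; Narodytska and Walsh, 2013; Anders et al., 2024). They do not say whether the constraints would help if they were available for free. Kołodziejczyk and Thapen (2024) study symmetry breaking on top of extended resolution, where the pigeon hole problem is already easy.

**Contribution of this Work**

The main results are as follows.

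1. Under almost all atom orders, resolution needs size $2^{\Omega(n)}$ for the pigeon hole problem, even when it is given every clause over the problem atoms that the full lex-leader constraint implies (Theorem 5.1).

2. Under almost all atom orders, any $n^{4/3}$ permutation constraints leave the problem exponentially hard for bounded-depth Frege systems (Theorem 6.1). Hence no irredundant generating set makes the chain encoding of SBASS easy for resolution (Corollary 6.3).

3. With the comparison reversed, $\binom n2$ constraints make the problem easy under every order (Theorem 7.1).

4. Under the row-by-row order, one irredundant generating set gives polynomial size and another gives exponential size (Theorem 7.2).

More precisely, the first result applies to a clause-learning solver with a perfect propagator for the full lex-leader constraint, whose running time is not counted. This idealises solvers that generate symmetry-breaking clauses on demand (Metin et al., 2018; Kirchweger and Szeider, 2021). The first result does not allow auxiliary atoms in the constraints. The second allows them but bounds the number of symmetries. Both are asymptotic, and we do not optimise constants.

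The idea is that lex-leader constraints push the true atoms towards the end of the order. Under a random order the last atoms form a sparse random graph, which has little overlap with any of its symmetric images. Many partial matchings in this graph therefore cannot be improved by any symmetry, while the pigeon hole problem on the graph is still hard.

We use several known techniques. Restriction to a sparse graph is due to Ben-Sasson and Wigderson (2001). The greedy elimination of wide clauses follows Beame and Pitassi (1996), and the families of partial assignments follow Atserias and Dalmau (2008). Our closure is of the kind used by Alekhnovich and Razborov (2003). The overlap bound adapts the asymmetry argument of Erdős and Rényi (1963). The matchings are close to the uniquely restricted matchings of Golumbic et al. (2001). Embedding a small hard instance along disjoint paths is used, for example, by Austrin and Risse (2022).

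**Organisation of this Work**

Sections 2 and 3 give the logical and group theoretic background. Section 4 establishes the properties of random orders. Section 5 treats full symmetry breaking and Section 6 treats partial symmetry breaking. Section 7 gives the short refutations, and Section 8 concludes.

# 2 Logical Background

Let $V$ consist of $n+1$ *pigeons* and $n$ *holes*, both called *vertices*. There is an atom $p_{i,j}$ for every pigeon $i$ and hole $j$. We view the set $\mathcal A$ of these $N=n(n+1)$ atoms as the edge set of a complete bipartite graph, and identify a total assignment with its set of true atoms. For a matching $M$, the set of covered vertices is $V(M)$.

**Definition 2.1.** *The clause set $\mathrm{PHP}_n$ contains the* vertex clause *$\bigvee_{e\ni v}e$ for every $v\in V$, and the clause $\neg e\vee\neg f$ for any two distinct atoms $e,f$ with a common end.*

This is the strongest of the usual formulations, so lower bounds for it also hold for the others. We identify a nogood with the clause that excludes it.

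**Example 2.1.** *Drescher's disjunctive encoding has the rules $p_{i,1};\dots;p_{i,n}\leftarrow$ and $\leftarrow p_{i,j},p_{k,j}$ for $i<k$. Consider the completion of the shifted program. Replace the body of the rule with head $p_{i,j}$ by $p_{i,j}$, and the body of every integrity constraint by* false*. Every clause then becomes trivially true or a clause of $\mathrm{PHP}_n$. Hence our lower bounds apply to this program.*

A *resolution refutation* derives the empty clause by steps that infer $C\vee C'$ from $C\vee e$ and $C'\vee\neg e$. Its size is its number of clauses. A run of a clause-learning solver on an unsatisfiable input yields a resolution refutation of size polynomial in the length of the run (Beame et al., 2004).

We also fix a Frege system over negation and unbounded conjunction and disjunction. The *depth* of a proof is the largest depth of its formulas, and its size is its number of symbols.

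**Theorem 2.1** (Pitassi et al., 1993; Krajíček et al., 1995; see Urquhart and Fu, 1996)**.** *For every $h$ there is $\delta>0$ such that, for all large $t$, every Frege refutation of $\mathrm{PHP}_t$ of depth $h$ has size at least $2^{t^\delta}$.*

# 3 Group Theoretic Background

Let $G$ be the group of permutations of $V$ that map pigeons to pigeons and holes to holes. It acts on $\mathcal A$ and preserves $\mathrm{PHP}_n$. A symmetry moves an atom exactly when it moves one of its ends.

A generating set is *irredundant* if no member is generated by the others. Each further member of such a set at least doubles the generated subgroup. The set therefore has at most $\log_2|G|=O(n\log n)$ members.

An *atom order* is a listing $a_1,\dots,a_N$ of $\mathcal A$. For $X,Y\subseteq\mathcal A$ we write $X\prec Y$ if the first atom of the symmetric difference $X\triangle Y$ lies in $Y$. Equivalently, $X$ has smaller *weight* than $Y$, where $a_i$ weighs $2^{N-i}$. The word *least* always refers to this order. A *final segment* is a set $\{a_k,\dots,a_N\}$.

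**Lemma 3.1.** *If $K$ is a final segment, $X\subseteq K$ and $Y\preceq X$, then $Y\subseteq K$.*

*Proof.* Otherwise the first atom of $X\triangle Y$ lies outside $K$, and hence in $Y$. □

For $\pi\in G$, put $g_i=a_i\vee\neg a_i^\pi$ and $f_i=a_i\wedge\neg a_i^\pi$. The *permutation constraint* is
$$\mathrm{PC}(\pi)=\bigwedge_{k=1}^N\neg\,(g_1\wedge\dots\wedge g_{k-1}\wedge f_k).$$
It holds for $X$ exactly when $X\preceq X^{\pi^{-1}}$.

**Definition 3.1.** *A set $X\subseteq\mathcal A$ is a* lex-leader *if $X\preceq X^\pi$ for all $\pi\in G$. We denote by $\mathrm{LL}$ the set of all clauses over $\mathcal A$ that are true in every lex-leader.*

The *chain encoding* of $\mathrm{PC}(\pi)$ (Aloul et al., 2003; Drescher, 2010) consists of the integrity constraints $\leftarrow a_1,{\sim}a_1^\pi$ and $\leftarrow c_{\pi,2}$, and the following rules for $1<i\le N$:
$$\begin{aligned}
c_{\pi,i}&\leftarrow a_{i-1},a_i,{\sim}a_i^\pi &\qquad c_{\pi,i}&\leftarrow a_{i-1},c_{\pi,i+1}\\
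c_{\pi,i}&\leftarrow {\sim}a_{i-1}^\pi,a_i,{\sim}a_i^\pi & c_{\pi,i}&\leftarrow {\sim}a_{i-1}^\pi,c_{\pi,i+1}
\end{aligned}$$
We give $c_{\pi,N+1}$ no rule, so that assignments fixed by $\pi$ are accepted. The program is tight, and we represent it by the clauses of its completion.

**Lemma 3.2.** *A resolution refutation of size $s$ of $\mathrm{PHP}_n$ and the chain encodings for $\Pi\subseteq G$ yields a Frege refutation of $\mathrm{PHP}_n\cup\{\mathrm{PC}(\pi)\mid\pi\in\Pi\}$ of constant depth and size $(sn)^{O(1)}$.*

*Proof.* Replace $c_{\pi,i}$ by
$$C_i=\bigvee_{k=i}^N(g_{i-1}\wedge\dots\wedge g_{k-1}\wedge f_k),$$
and replace each body by the conjunction of its literals. The completion clauses of the rules follow from the equivalence $C_i\leftrightarrow g_{i-1}\wedge(f_i\vee C_{i+1})$, which is an instance of distributivity. The two integrity constraints together state $\mathrm{PC}(\pi)$. These derivations, and the translated resolution steps, have constant depth and polynomial size. □

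# 4 Random Atom Orders

Give the atoms independent uniform labels in $[0,1]$ and list them by decreasing label. This produces a uniformly random order. The atoms with label at most $p$ form a final segment, which contains each atom independently with probability $p$. A statement holds for *almost all* orders if its probability tends to $1$ as $n\to\infty$. We always assume that $n$ is large.

Let $d=n^{2/5}$, and let $K$ be the final segment for $p=d/n$.

**Lemma 4.1.** *Almost all orders have the following properties.*

- *(K1) Every vertex has degree between $0.9d$ and $1.1d$ in $K$.*
- *(K2) Any $s\le n/20$ vertices span at most $ds/20$ atoms of $K$.*
- *(K3) Any set of at least $n/100$ pigeons and any set of at least $n/100$ holes are joined by at least $dn/10^5$ atoms of $K$.*
- *(K4) Let $\pi\in G$, let $F$ be its set of fixed vertices, and let $\emptyset\ne S\subseteq V\setminus F$. Fewer than $36|S|$ atoms $e$ with one end in $S$ and the other in $S\cup F$ satisfy $e,e^\pi\in K$.*

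*Proof.* The first three follow from Chernoff's inequality and a union bound. In (K1), each vertex fails with probability $e^{-\Omega(d)}$. In (K2), the expected number of atoms is at most $ds/80$, so each of at most $(2n+1)^s$ sets fails with probability $e^{-\Omega(ds)}$. In (K3), the expectation is at least $dn/10^4$, so each of at most $2^{2n+1}$ pairs fails with probability $e^{-\Omega(dn)}$.

For (K4), fix $S$ of size $s$ and the restriction of $\pi$ to $S$. There are at most $(3n)^{2s}$ choices. Extend this restriction by the identity on $V\setminus(S\cup S^\pi)$, a set that contains $F$. The result is an injective partial map on vertices. On the atoms in its domain that meet $S$, it induces an injective map $e\mapsto e'$ without fixed points.

There are at most $s(n+1)$ pairs $(e,e')$, and each shares an atom with at most two others. If $36s$ of the pairs lie in $K$, then $12s$ disjoint pairs do. This has probability at most
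$$\binom{s(n+1)}{12s}p^{24s}\le (np^2)^{12s}=n^{-12s/5}.$$
The total failure probability is at most $\sum_{s\ge1}(9n^{-2/5})^s=o(1)$. □

In the rest of this section and in Sections 5 and 6, we assume (K1)–(K4).

**Lemma 4.2.** *Let $V'\subseteq V$ contain equally many pigeons and holes, each with at least $d/2$ $K$-neighbours in $V'$. Then $K$ contains a perfect matching of $V'$.*

*Proof.* Otherwise Hall's theorem gives nonempty sets $A,B\subseteq V'$ on opposite sides, with no atom of $K$ between them and $|A|+|B|=|V'|/2+1$. Say $|A|\le|B|$. By (K3), $|A|<n/100$. The set $A$ has fewer than $|A|$ neighbours in $V'$. So fewer than $2|A|$ vertices span at least $d|A|/2$ atoms, contrary to (K2). □

The next lemma supplies lex-leaders. They need not be matchings, since the clauses of $\mathrm{LL}$ hold in every lex-leader.

**Lemma 4.3.** *Let $M\subseteq K$ be the least perfect matching of $V(M)$ in $\mathcal A$. Let $E\subseteq K$ avoid $V(M)$, and suppose that every vertex outside $V(M)$ lies on at least $72$ atoms of $E$. Then $X=M\cup E$ is a lex-leader.*

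*Proof.* Suppose $X^\pi\prec X$. Then $X^\pi\subseteq K$ by Lemma 3.1. Let $S$ be the set of vertices outside $V(M)$ that $\pi$ moves. At least $36|S|$ atoms of $E$ meet $S$. Each has its other end in $S$ or at a fixed vertex, and each is mapped into $K$. By (K4), $S$ is empty.

Thus $\pi$ fixes every atom of $E$ and maps $V(M)$ to itself. It follows that $M^\pi$ is a perfect matching of $V(M)$ with $M^\pi\prec M$, a contradiction. □

# 5 Full Symmetry Breaking

**Theorem 5.1.** *There is $c>0$ such that, for almost all atom orders, every resolution refutation of $\mathrm{PHP}_n\cup\mathrm{LL}$ has size at least $2^{cn}$.*

Since $\mathrm{PHP}_n$ alone has refutations of size $2^{O(n)}$ (Buss and Pitassi, 1997), the minimum size is $2^{\Theta(n)}$ both with and without $\mathrm{LL}$.

We construct a family of partial assignments that falsify no clause of $\mathrm{PHP}_n\cup\mathrm{LL}$ and that can be extended and shrunk. We then use the family to walk backwards through a supposed short refutation.

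## 5.1 A Sparse Final Segment

Let $D$ be a sufficiently large constant, and let $H\subseteq K$ be the final segment for $p=D/n$. Throughout Section 5, degrees, neighbours and paths refer to $H$. Put
$$\gamma=e^{-D/8},\qquad m=\lfloor D^{-11}n/25\rfloor,\qquad w=\lfloor m/10\rfloor .$$
As $D$ grows, $\gamma$ decreases faster than every power of $1/D$.

**Lemma 5.2.** *Almost all orders have the following properties.*

- *(H1) At most $3\gamma n$ vertices have degree below $D/2$.*
- *(H2) Every vertex set $A$ meets at most $2D\sqrt{n|A|}$ atoms of $H$. In particular, $|H|\le2Dn$.*
- *(H3) For $1\le q\le25m$, any $q$ vertices span fewer than $10q/9$ atoms of $H$.*

*Proof.* The degrees on each side are independent binomial variables. Each is below $D/2$ with probability at most $\gamma$, which gives (H1). By Chebyshev's inequality, the sum of the squared degrees is at most $4D^2n$ with probability $1-o(1)$. The Cauchy–Schwarz inequality then gives (H2).

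The probability that (H3) fails for a given $q$ is at most
$$\Big(\frac{9n}{q}\Big)^q\Big(\frac{qD}{n}\Big)^{10q/9}=\Big(9D^{10/9}(q/n)^{1/9}\Big)^q .$$
This is at most $2^{-q}$ for large $D$, and it tends to $0$ for each fixed $q$. So the sum over $q$ is $o(1)$. □

Assume (H1)–(H3) from now on. For a vertex $v$ and a vertex set $S$, let $\kappa(v,S)$ count the neighbours $y$ of $v$ such that some simple path of length at most three starts with $v,y$ and ends in $S\setminus\{v\}$. This number is monotone and subadditive in $S$.

**Lemma 5.3.** *If $1\le|S|\le m$, then fewer than $|S|/3$ vertices $v\in S$ have $\kappa(v,S)\ge12$.*

*Proof.* Suppose there are $s\ge|S|/3$ such vertices. For each, choose twelve of these paths with distinct second vertices. Let $Q$ be the graph formed by $S$ and the chosen paths, and let $q$ be its number of vertices. Then $q\le|S|+24s$, so $q\le27s$ and $q\le25m$.

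Every vertex of $Q$ outside $S$ is an inner vertex of a path, and so has degree at least two in $Q$. The number of atoms of $Q$ is therefore at least
$$(q-|S|)+6s\ \ge\ q+3s\ \ge\ 10q/9,$$
contrary to (H3). □

Call $U\subseteq V$ *closed* if $\kappa(v,U)<12$ for all $v\notin U$. The smallest closed superset $\mathrm{cl}(A)$ of a set $A$ is obtained by repeatedly adding a vertex that violates this condition. If $2|A|\le m$, then
$$|\mathrm{cl}(A)|\le2|A|. \tag{5.1}$$
Indeed, for nonempty $A$, the set reached after $|A|$ additions would contradict Lemma 5.3.

Vertices of low degree may have to be matched by atoms outside $H$. We match them once and for all, in a way that later choices cannot improve.

**Lemma 5.4.** *There is a matching $M_0\subseteq K$ such that $U_0=V(M_0)$ is closed, contains all vertices of degree below $D/2$, and has size at most $21\gamma n$. Moreover, $M_0$ is the least of all matchings in $\mathcal A$ that cover $U_0$.*

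*Proof.* Start with $M=\emptyset$, and maintain that $M$ is the least matching covering $V(M)$. While some $u\notin V(M)$ has degree below $D/2$ or satisfies $\kappa(u,V(M))\ge12$, replace $M$ by the least matching $M'$ covering $V(M)\cup\{u\}$.

As long as this set misses a pigeon, Lemma 4.2 gives a matching in $K$ that covers it. So $M'$ exists, and $M'\subseteq K$ by Lemma 3.1. Also, $M'$ is the least matching covering $V(M')$, since every such matching covers $V(M)\cup\{u\}$.

We claim that $M'$ covers exactly two new vertices. The components of $M\triangle M'$ are alternating paths and cycles, and the ends of the paths are the vertices of $V(M')\setminus V(M)$. Suppose a component $C$ avoids $u$. Then $M\triangle C$ covers $V(M)$, and $M'\triangle C$ covers $V(M)\cup\{u\}$. By minimality, they are heavier than $M$ and $M'$, respectively. But their weights have the same sum as those of $M$ and $M'$. So $M\triangle M'$ is a single path starting at $u$, which proves the claim.

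After $k$ steps, $S=V(M)$ has $2k$ vertices. By (H1), at least $k-3\gamma n$ of them satisfy $\kappa(v,S)\ge12$. For $k=\lceil9\gamma n\rceil$ this is at least $|S|/3$, while $|S|\le m$. By Lemma 5.3, the process stops earlier. □

## 5.2 Positions

A vertex is *fresh* for a matching $M$ if neither it nor any of its neighbours lies in $V(M)$.

**Definition 5.1.** *A* position *is a pair $(U,M)$ of a closed set $U\supseteq U_0$ and a matching $M\supseteq M_0$ such that*

- *$M$ covers $U$, and every atom of $M$ meets $U$;*
- *$M\setminus M_0$ lies in $H$ and can be listed as $e_1,\dots,e_k$ so that each $e_i$ has an end that is fresh for $M_0\cup\{e_1,\dots,e_{i-1}\}$.*

*Its partial assignment $\alpha_M$ makes the atoms of $M$ true, leaves the atoms of $H$ that avoid $V(M)$ unassigned, and makes all other atoms false.*

The pair $(U_0,M_0)$ is a position. If two positions satisfy $M\subseteq M'$, then $\alpha_{M'}$ extends $\alpha_M$. All positions give the same values to the atoms outside $H$. A position $(U,M)$ can be *restricted* to any closed set $U'$ with $U_0\subseteq U'\subseteq U$, by keeping the atoms of $M$ that meet $U'$. The result is again a position.

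**Lemma 5.5.** *The assignment of a position falsifies no clause of $\mathrm{PHP}_n\cup\mathrm{LL}$.*

*Proof.* Let $(U,M)$ be a position, and let $E$ be the set of unassigned atoms. Consider a vertex $v\notin V(M)$. Each of its neighbours in $V(M)$ lies in $U$ or is matched to $U$ by an atom of $H$. Such a neighbour is counted by $\kappa(v,U)<12$. So $v$ lies on at least $D/2-12\ge72$ atoms of $E$. In particular, no clause of $\mathrm{PHP}_n$ is falsified.

We next show that $M$ is the least perfect matching of $V(M)$. Otherwise there is an $M$-alternating cycle $C\subseteq\mathcal A$ whose first atom $e$ in the order belongs to $M$. There are two cases.

Suppose $e\in M_0$. Then $(M_0\setminus C)\cup(C\setminus M)$ is a matching that covers $U_0$. It differs from $M_0$ only on $C$ and omits $e$. So it is less than $M_0$, contrary to Lemma 5.4.

Suppose $e\in M\setminus M_0$. Then $e\in H$, and $C\subseteq H$ because $H$ is a final segment. Let $e_i$ be the atom of $M\setminus M_0$ on $C$ with the largest index in Definition 5.1. Along $C$, both ends of $e_i$ have a neighbour covered by $M_0\cup\{e_1,\dots,e_{i-1}\}$. Neither end is fresh, a contradiction.

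By Lemma 4.3, $M\cup E$ is a lex-leader. It extends $\alpha_M$, so $\alpha_M$ falsifies no clause of $\mathrm{LL}$. □

**Lemma 5.6.** *Let $(U,M)$ be a position with $2(|U|+1)\le m$, and let $v\in V$. There is a position $(\mathrm{cl}(U\cup\{v\}),M')$ with $M'\supseteq M$. If $v\notin V(M)$, then $v$ has at least two fresh neighbours, and any of them can be prescribed as its partner in $M'$.*

*Proof.* We may assume $v\notin U$. By (5.1), the closure has at most $m$ vertices. List its vertices outside $U$ as $u_1=v,u_2,\dots,u_k$ so that
$$\kappa(u_i,\{u_2,\dots,u_{i-1}\})<12\qquad(i\ge2).$$
Such a list is found by choosing $u_k,u_{k-1},\dots$ in turn with Lemma 5.3. The same lemma, applied to a set of two vertices, gives $\kappa(u_i,\{v\})<12$. Since $U$ is closed, the set $S_i=U\cup\{u_1,\dots,u_{i-1}\}$ satisfies $\kappa(u_i,S_i)\le33$ for every $i\ge1$.

Process $u_1,\dots,u_k$ in order, skipping vertices that are already covered. When an uncovered $u_i$ is reached, every covered vertex lies in $S_i$ or is matched to $S_i$ by an atom of $H$. Hence every neighbour of $u_i$ that is not fresh is counted by $\kappa(u_i,S_i)$. At least $D/2-33\ge2$ neighbours are fresh, and we match $u_i$ to any one of them. The final matching satisfies Definition 5.1. □

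## 5.3 The Lower Bound

*Proof of Theorem 5.1.* Put $k=\lfloor\gamma n\rfloor$, and suppose that a refutation has fewer than $\exp(kw/(8Dn))$ clauses. This bound is $2^{\Omega(n)}$. Call a clause *wide* if it mentions at least $w$ atoms of $H$.

We first find a position that satisfies all wide clauses of the refutation. Start from $(U_0,M_0)$ and apply Lemma 5.6 at most $k$ times, as described below. The current set $U$ is always the closure of $U_0$ and at most $k$ further vertices. By (5.1), $|U|\le44\gamma n\le w$, and so $|V(M)|\le88\gamma n$.

By (H2), only $O(D\gamma^{1/2})n$ vertices are not fresh. By (H2) again, these vertices meet $O(D^{3/2}\gamma^{1/4})n$ atoms of $H$. The implied constants are absolute, so this is at most $w/2$ for large $D$.

Every wide clause thus has at least $w/2$ literals on atoms of $H$ with two fresh ends. There are at most $4Dn$ literals on $H$. So one such literal, on an atom $\{v,y\}$, occurs in at least a fraction $w/(8Dn)$ of the wide clauses that are not yet satisfied. Apply Lemma 5.6 to $v$. Match it to $y$ if the literal is positive, and to another fresh neighbour if it is negative. Either way the literal becomes true.

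After at most $k$ steps we reach a position $(U_1,M_1)$ with $|U_1|\le w$ that satisfies every wide clause.

We now walk from the empty clause towards the initial clauses. We maintain a position $(U,M)$ with $U\supseteq U_1$ and $M\supseteq M_1$ that falsifies the current clause $C$. Since $\alpha_M$ extends $\alpha_{M_1}$, the clause $C$ is not wide.

Every atom of $H$ in $C$ is assigned, so it shares a vertex with an atom of $M$. Choose an end in $U$ of that matching atom. Let $A$ consist of $U_1$ and the chosen vertices, so that $|A|\le2w$. Restrict the position to $\mathrm{cl}(A)$, which has at most $4w$ vertices by (5.1). The restricted position still contains $M_1$ and still falsifies $C$.

Suppose $C$ was derived by resolving on an atom $e$. Since $2(4w+1)\le m$, we can apply Lemma 5.6 to an end of $e$. The new position assigns $e$, and therefore falsifies one of the two premises. We move to that premise.

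The walk ends at a falsified clause of $\mathrm{PHP}_n\cup\mathrm{LL}$, contrary to Lemma 5.5. □

# 6 Partial Symmetry Breaking

Auxiliary atoms can shorten resolution proofs, so Theorem 5.1 does not cover the chain encoding. We handle that encoding through a stronger proof system.

**Theorem 6.1.** *For every $h$ there is $\delta>0$ such that the following holds for almost all atom orders. For every $\Pi\subseteq G$ with $|\Pi|\le n^{4/3}$, every Frege refutation of $\mathrm{PHP}_n\cup\{\mathrm{PC}(\pi)\mid\pi\in\Pi\}$ of depth $h$ has size at least $2^{n^\delta}$.*

The set $\Pi$ may depend on the order. We shall find a substitution that leaves a smaller pigeon hole problem and disposes of all the constraints.

**Definition 6.1.** *Let $\sigma$ replace each atom by a constant or a literal, and let it make all atoms outside a final segment $L$ false. A vertex $v$* guards *$\pi$ if every atom $e$ at $v$ that $\sigma$ does not make false satisfies $e^{\pi^{-1}}\notin L$.*

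**Lemma 6.2.** *If $v$ guards $\pi$, then $\sigma(\mathrm{PC}(\pi))$ has a derivation of constant depth and polynomial size from the image of the vertex clause of $v$.*

*Proof.* Consider the conjunction $g_1\wedge\dots\wedge g_{k-1}\wedge f_k$. If $a_k\notin L$, then $\sigma$ makes $f_k$ false.

Suppose $a_k\in L$, and let $e$ be an atom at $v$ that is not made false. Then $e^{\pi^{-1}}=a_j$ for some $j<k$ with $a_j\notin L$. So $\sigma(g_j)$ simplifies to $\neg\sigma(e)$. The conjunction thus contains the negation of every remaining disjunct of the vertex clause. □

*Proof of Theorem 6.1.* Neighbours now refer to $K$ unless stated otherwise. Call $e\in K$ *bad for $\pi$* if $e^{\pi^{-1}}\in K\setminus\{e\}$. For $W\subseteq V$, let $S_\pi(W)$ be the set of vertices of $W$ that $\pi$ moves. By (K4) for $\pi^{-1}$, at most $36|S_\pi(W)|$ atoms inside $W$ are bad for $\pi$.

*Step 1: symmetries that move few vertices.* Start with $W=V$ and $K'=K$. Apply the following operations until neither has any effect.

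- If $\pi\in\Pi$ satisfies $|S_\pi(W)|\le(\ln n)^2$, delete from $K'$ all atoms that are bad for $\pi$.
- If a vertex of $W$ has degree below $d/5$ in $K'$, delete it from $W$ and its atoms from $K'$.

The set $K'$ always lies inside $W$. The first operation takes effect at most once for each $\pi$, so it deletes at most $36(\ln n)^2n^{4/3}=o(dn)$ atoms in total. The second deletes at most $(2n+1)d/5$ atoms. Since $|K|\ge0.9dn$, the final $W$ is nonempty.

The final graph $K'$ has minimum degree at least $d/5$ on $W$, and it contains all but $o(dn)$ of the atoms of $K$ inside $W$. Call $\pi$ *small* if now $|S_\pi(W)|\le(\ln n)^2$, and *large* otherwise. No atom of $K'$ is bad for a small $\pi$.

*Step 2: large symmetries.* We find a matching $M_1\subseteq K'$ with two properties.

- For every large $\pi$, some atom of $M_1$ is moved by $\pi$ and is not bad for $\pi$.
- Every vertex has at most $0.027d$ neighbours in $V(M_1)$.

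At least half of the vertices of $S_\pi(W)$ lie on at most $144$ atoms of $K'$ that are bad for $\pi$. Call them *light for $\pi$*. Put each vertex of $W$ into a set $Y$ independently with probability $1/1000$. By Chernoff's inequality, we can fix $Y$ so that every vertex has at most $d/500$ neighbours in $Y$, and $Y$ contains ten light vertices for each large $\pi$.

Process the vertices of $Y$ in turn. Each picks a uniformly random $K'$-neighbour outside $Y$ that has not been picked before. Abort if some vertex acquires $d/40$ picked neighbours. Until then, there are at least $d/5-d/500-d/40>d/6$ options at each turn.

Fix a vertex $v$. Whatever the earlier choices, the probability that $u\in Y$ picks a neighbour of $v$ is at most $6/d$ times the number of common neighbours of $u$ and $v$. The sum of these bounds over $u\in Y$ is at most
$$\frac6d\cdot1.1d\cdot\frac d{500}<\frac d{70}.$$
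By Chernoff's inequality and a union bound over $v$, the process aborts with probability $o(1)$.

For a large $\pi$, the probability that ten given light vertices all pick bad atoms is at most $(864/d)^{10}=O(n^{-4})$. A union bound over $\Pi$ shows that some outcome gives the required matching.

*Step 3: a smaller instance.* Let $t=\lfloor n^{1/10}\rfloor$. Choose $t+1$ pigeons and $t$ holes in $W\setminus V(M_1)$ as *terminals*. This is possible because $K'$ has minimum degree at least $0.173d$ on that set. We join every terminal pigeon $i$ to every terminal hole $j$ by a path $P_{i,j}$ in $K'$ of length $O(\log n)$. The paths will avoid $V(M_1)$ and meet only at their ends.

To find $P_{i,j}$, remove $V(M_1)$ and all vertices other than $i,j$ that are terminals or lie on earlier paths. The latter number $O(t^2\log n)=o(d)$, so the remaining part of $K'$ has minimum degree at least $d/6$.

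In this graph, a set $A$ of at most $n/100$ vertices on one side has at least $2|A|$ neighbours. Otherwise fewer than $3|A|$ vertices would span at least $d|A|/6$ atoms, contrary to (K2). Consequently, walks of length $2\lceil\log_2n\rceil$ from $i$ reach at least $n/100$ pigeons, and such walks from $j$ reach at least $n/100$ holes. By (K3) and Step 1, an atom of $K'$ joins these two sets. The resulting walk contains the required path.

Let $Z$ be the set of vertices on the paths. The paths have odd length, so $Z$ contains one more pigeon than holes. The set $R=V\setminus(Z\cup V(M_1))$ is therefore balanced, and each of its vertices has at least $d/2$ neighbours in $R$. Let $M_2$ be the least perfect matching of $R$ in $\mathcal A$. By Lemmas 4.2 and 3.1, $M_2\subseteq K$.

*Step 4: the substitution.* Let $z_{i,j}$ be the atoms of $\mathrm{PHP}_t$. Along $P_{i,j}$, let $\sigma$ replace the atoms by $z_{i,j},\neg z_{i,j},\dots,z_{i,j}$. Let it make $M_1\cup M_2$ true and all other atoms false. Every clause of $\mathrm{PHP}_n$ becomes trivially true or a clause of $\mathrm{PHP}_t$. All atoms outside $K$ become false.

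Take $L=K$ in Definition 6.1. A large $\pi$ is guarded by an end of the atom provided in Step 2. If a small $\pi$ moves a vertex of $Z\cup V(M_1)$, then that vertex guards it, because no atom of $K'$ is bad for $\pi$. Lemma 6.2 applies in both cases.

Every other $\pi\in\Pi$ fixes $Z\cup V(M_1)$ pointwise and maps $R$ to itself. Since $M_2\preceq M_2^{\pi^{-1}}$, the constraint $\sigma(\mathrm{PC}(\pi))$ is true for all values of the $z_{i,j}$. Moreover, $\sigma$ replaces every atom moved by $\pi$ by a constant. For a fixed atom, $g_i$ is the tautology $a_i\vee\neg a_i$ and $f_i$ is the contradiction $a_i\wedge\neg a_i$. So, after substitution, each conjunction $g_1\wedge\dots\wedge g_{k-1}\wedge f_k$ has a conjunct that evaluates to false or is such a contradiction. Hence $\sigma(\mathrm{PC}(\pi))$ has a short derivation of constant depth.

A refutation of depth $h$ and size $s$ thus yields a refutation of $\mathrm{PHP}_t$ of depth $h+O(1)$ and size $(sn)^{O(1)}$. Theorem 2.1 completes the proof. □

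**Corollary 6.3.** *There is $\delta>0$ such that the following holds for almost all atom orders and every $\Pi\subseteq G$ with $|\Pi|\le n^{4/3}$, in particular every irredundant generating set. Every resolution refutation of $\mathrm{PHP}_n$ and the chain encodings for $\Pi$ has size at least $2^{n^\delta}$.*

*Proof.* By Lemma 3.2 and Theorem 6.1. □

# 7 Short Refutations

The *reversed* permutation constraint requires $X\succeq X^{\pi^{-1}}$. Its chain encoding is obtained by exchanging the roles of $a_i$ and $a_i^\pi$. Both conventions select one assignment from each orbit when all symmetries are used, but their effect on proof size is very different. The following argument is related to the fixing of atoms in matrix models (cf. Anders et al., 2026).

**Theorem 7.1.** *For every atom order, $\mathrm{PHP}_n$ together with the chain encodings of the reversed constraints for all transpositions of holes has a resolution refutation of polynomial size.*

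*Proof.* For $k=1,\dots,n$, let $e_k$ be the first atom that shares no vertex with $e_1,\dots,e_{k-1}$. Suppose we have derived that $e_1,\dots,e_{k-1}$ are true and that all other atoms meeting them are false. In particular, all atoms before $e_k$ have known values.

Write $e_k=p_{i,j}$, and let $j'\ne j$ be a hole not covered by $e_1,\dots,e_{k-1}$. Every atom before $e_k$ has the same value as its image under $(j\ j')$. Indeed, it is either fixed, or it joins a covered pigeon to one of these two uncovered holes. Assuming $\neg p_{i,j}$ and $p_{i,j'}$ therefore gives a conflict by unit propagation along the chain. So $p_{i,j}\vee\neg p_{i,j'}$ is derivable in polynomially many steps.

Resolving these clauses, for all $j'$, with the vertex clause of $i$ yields $e_k$. The binary clauses then make the other atoms meeting $e_k$ false. After $n$ rounds, the vertex clause of the remaining pigeon is falsified. □

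With the original convention, a suitable order gives short refutations as well, but the choice of generators then matters. The next theorem shows that the kind of gap observed by Drescher (2010) does occur.

**Theorem 7.2.** *Order the atoms row by row, as $p_{1,1},\dots,p_{1,n},p_{2,1},\dots,p_{n+1,n}$. Consider resolution refutations of $\mathrm{PHP}_n$ together with the chain encodings for $\Pi$.*

1. *If $\Pi$ consists of the transpositions of consecutive pigeons and of consecutive holes, polynomial size suffices.*
2. *If $\Pi$ consists of the pigeon transpositions $(1\ i)$ for $i>1$ and the hole transpositions $(j\ n)$ for $j<n$, size $2^{n^{\Omega(1)}}$ is necessary.*

*Both sets are irredundant generating sets of $G$.*

*Proof.* In both cases the transpositions form a spanning tree on the pigeons and a spanning tree on the holes. This gives the last statement.

For the first statement, suppose we have derived that each pigeon $i<k$ is in hole $n+1-i$, and that the other atoms at these vertices are false. Treat $j=1,\dots,n-k$ in turn. If $p_{k,j}$ is assumed true, then $p_{k,j+1}$ is false. All earlier atoms agree with their images under $(j\ j+1)$, so unit propagation along the chain gives a conflict. Thus $p_{k,j}$ is false. The vertex clause of pigeon $k$ then yields $p_{k,n+1-k}$ for $k\le n$, and the empty clause for $k=n+1$.

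For the second statement, make $p_{1,n}$ true and the other atoms at pigeon $1$ and hole $n$ false. This leaves $\mathrm{PHP}_{n-1}$. Let $L$ be the final segment that starts at $p_{1,n}$. Hole $n$ guards $(j\ n)$, and pigeon $i$ guards $(1\ i)$. The bound follows from Lemmas 3.2 and 6.2 and Theorem 2.1. □

# 8 Conclusions

We have shown that breaking all symmetry need not shorten a refutation substantially, even on the problem most often used to motivate it. Under almost all atom orders, with *false* preceding *true*, the resolution complexity of the pigeon hole problem remains $2^{\Theta(n)}$ after all clauses implied by the full lex-leader constraint are added. Under almost all orders, the chain encoding of any irredundant generating set also leaves the problem exponentially hard.

The short refutations show what a preprocessor can change. It can choose the atom order together with the generators. On this problem it can also keep an arbitrary order, reverse the comparison and post quadratically many constraints.

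**Future Work**

Our lower bounds do not cover chain encodings for more than $n^{4/3}$ symmetries. Their auxiliary atoms act as extension variables, and we do not know whether these allow short refutations under a random order. We also leave open whether an irredundant generating set can replace the $\binom n2$ transpositions of Theorem 7.1 under almost all orders.
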